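\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\allowdisplaybreaks[2]
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,d}
\newcommand{\dTV}{d_{\rm TV}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}

\title[Selected Marginals of Convex Bodies]
{Sharp Gaussian Asymptotics for Selected Marginals of Convex Bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how close a well-chosen marginal of a convex body can be to a Gaussian
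distribution. We first show that, for $m\le c_0\sqrt n$ with $c_0$ an absolute
constant, every isotropic log-concave random vector $X$ in $\R^n$ has an
$m$-dimensional marginal with an explicit first-order expansion in $L^1$. The
correction to the Gaussian density depends on $X$ only through $\Var|X|^2$,
and the remainder is $o(m/n)$ when $m=o(\sqrt n)$.

We then apply the expansion to an extremal problem. For $m=o(\sqrt n)$, every
isotropic convex body has an $m$-dimensional marginal within
$(1+o(1))\widehat C_m/n$ of the standard Gaussian distribution in total
variation, where $\widehat C_m$ is explicit and of order $m$. The Euclidean
ball attains this bound. In particular, the constant found by Chen and Huang
for one-dimensional marginals of balls is the sharp constant for the best
one-dimensional marginal of an arbitrary convex body. The scale $\sqrt n$ is
optimal: if $m/\sqrt n\to\infty$ and $m=o(n)$, then every $m$-dimensional
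marginal of the cube is farther from the Gaussian distribution than that of
the ball, by a factor tending to infinity.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:introduction}

Let $K\subset\R^n$ be a convex body, and let $X$ be a uniform random point of
$K$. After an affine change of variables we may assume that $X$ is
\emph{isotropic}, meaning that it has mean zero and identity covariance. For an
$m$-dimensional subspace $E$, the orthogonal projection $P_EX$ has density
\[
p_E(y)=\frac{\lambda_{n-m}\bigl(K\cap(y+E^\perp)\bigr)}{\lambda_n(K)},
\qquad y\in E,
\]
where $\lambda_k$ is $k$-dimensional volume. We keep the notation $p_E$ for
the density of $P_EX$ when $X$ is any isotropic log-concave vector, and we
write $\varphi_m$ for the standard Gaussian density on $E$. The quantity
\begin{equation}\label{eq:def-Delta}
\Delta_m(K):=\inf_{\dim E=m}\dTV(p_E,\varphi_m),
\qquad
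\dTV(p_E,\varphi_m)=\frac12\|p_E-\varphi_m\|_{L^1(E)},
\end{equation}
is an affine invariant of $K$. It measures the quality of the best Gaussian
marginal of dimension $m$.

Klartag's central limit theorem \cite{Klartag2007} implies that
$\sup_K\Delta_m(K)\to0$ for fixed $m$. Eldan and Klartag
\cite{EldanKlartag2008} proved pointwise estimates, with a small negative power
of $n$ as error, for most subspaces of dimension at most $n^c$. For $m=1$ the
optimal order of the error in a random direction is now known in several
metrics. Improving on work of Bobkov, Chistyakov, and G\"otze
\cite{BCG2020}, Klartag \cite[Theorems~1.1 and~1.3]{Klartag2026} obtained the
bound $C/n$ for the Kolmogorov distance and for the $L^2$ distance between the
densities. Hu \cite{Hu2026} determined the optimal order for the Wasserstein
distance $W_1$. These estimates do not identify a leading constant.

More is known for the Euclidean ball $B_n$, whose marginals do not depend on
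the subspace. Brehm and Voigt \cite[Theorem~3.1]{BrehmVoigt2000} showed that
\begin{equation}\label{eq:brehm-voigt}
\Delta_m(B_n)\le C\frac mn,\qquad 1\le m\le n-4;
\end{equation}
see Diaconis and Freedman \cite{DiaconisFreedman1987} for the sphere. For
$m=1$, Chen and Huang \cite{ChenHuang2026} found the first-order term. Under
exact-variance scaling their result reads
\begin{equation}\label{eq:chen-huang}
n(p_E-\varphi_1)\longrightarrow-\frac{y^4-6y^2+3}{4}\,\varphi_1
\quad\text{in }L^1,
\qquad
n\Delta_1(B_n)\longrightarrow\widehat C_{\rm TV}\approx0.350075.
\end{equation}
Related one-dimensional estimates for spherical marginals, and for marginals
averaged over all directions, are developed in \cite{BCG2023}.

Here we extend \eqref{eq:chen-huang} from the ball to all log-concave
measures, and from $m=1$ to $m=o(\sqrt n)$, for a suitably selected subspace.
Put
\begin{equation}\label{eq:def-beta-Q}
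\beta:=\frac{\Var|X|^2}{n}-2,
\qquad
Q_m(y):=|y|^4-2(m+2)|y|^2+m(m+2).
\end{equation}
Theorem~\ref{thm:expansion} provides absolute constants $c_0,C>0$ such that,
for every isotropic log-concave $X$ and every $1\le m\le c_0\sqrt n$, some
$m$-dimensional subspace $E$ satisfies
\begin{equation}\label{eq:intro-expansion}
\Bigl\|p_E-\varphi_m-\frac{\beta}{8n}Q_m\varphi_m\Bigr\|_{L^1(E)}
\le C\,\frac mn\Bigl(\frac m{\sqrt n}\Bigr)^{1/5}.
\end{equation}
For the ball $\beta\to-2$, so the case $m=1$ contains \eqref{eq:chen-huang}.

By the sharp thin-shell inequality of Chen and Klartag \cite{ChenKlartag2026},
$|\beta|\le2$ for every convex body. This leads to
Theorem~\ref{thm:extremal}: for $m=o(\sqrt n)$,
\begin{equation}\label{eq:intro-extremal}
\sup_{K\subset\R^n}\Delta_m(K)\sim\Delta_m(B_n)\sim\frac{\widehat C_m}{n},
\qquad
\widehat C_m:=\frac18\int_{\R^m}|Q_m|\varphi_m.
\end{equation}
Here $\widehat C_1=\widehat C_{\rm TV}$ and $\widehat C_m/m\to(2\pi e)^{-1/2}$.
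In this range, therefore, the bound \eqref{eq:brehm-voigt} holds for every
convex body, with the same leading constant as for the ball. The exponent $1/2$
in the range of $m$ cannot be increased. Indeed, Theorem~\ref{thm:cube} gives
\begin{equation}\label{eq:intro-cube}
\Delta_m\bigl([-\sqrt3,\sqrt3]^n\bigr)\ge c\min\Bigl\{1,\frac{m^2}{n^{3/2}}\Bigr\},
\qquad 1\le m\le n,
\end{equation}
which is of larger order than $m/n$ when $m/\sqrt n\to\infty$ and $m=o(n)$.

The main obstacle to \eqref{eq:intro-expansion} is the third cumulant. Its
restriction to a uniformly distributed subspace can have norm of order
$m^{3/2}/n$, which is not negligible even for $m=1$. We therefore select $E$ in
two stages. First we build a larger subspace one random vector at a time,
subject to linear constraints that remove most of the third cumulant. The
device of making the terms linear in each new vector vanish is familiar from
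the diagonalization of forms, as in Birch \cite{Birch1957}. The resulting
subspace is not uniformly distributed, and most of our work consists in showing
that the constraints do not spoil the terms of higher degree. We do this by a
self-bounding tensor inequality and by a comparison of positive definite
kernels. In the second stage we take a uniformly distributed subspace of the
first one, after discarding a few directions. This suppresses every correction
except the radial one of degree four. Besides \cite{ChenKlartag2026}, the deep
inputs are the slicing theorem \cite{KlartagLehec2025} and the
Kannan--Lov\'asz--Simonovits inequality, which we quote from the recent
preprint \cite{BKL2026}.

Section~\ref{sec:tensors} collects estimates for tensors.
Section~\ref{sec:selection} constructs the intermediate subspace and bounds the
cumulants on it. Section~\ref{sec:density} passes from cumulants to densities
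and proves \eqref{eq:intro-expansion}. Section~\ref{sec:ball} returns to convex
bodies and proves \eqref{eq:intro-extremal} and \eqref{eq:intro-cube}.

\section{Cumulant tensors and spherical averages}\label{sec:tensors}

The letters $c,C$ denote positive absolute constants, which may change from
line to line. Let $X$ be an isotropic log-concave random vector in $\R^n$, with
law $\mu$. Its orthogonal projections are again isotropic and log-concave.

Building on a criterion of Song and Zhang, Bizeul, Klartag, and Lehec
\cite[Theorem~1.1]{BKL2026} proved that there is an absolute constant $C_P$
such that
\begin{equation}\label{eq:poincare}
\Var f(X)\le C_P\,\E|\nabla f(X)|^2
\end{equation}
for every locally Lipschitz $f\in L^2(\mu)$; see also \cite{BK2026}. By the
theorem of Gromov and Milman \cite{GromovMilman1983}, every $1$-Lipschitz $f$
then satisfies
\begin{equation}\label{eq:concentration}
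\P\bigl(|f(X)-\E f(X)|\ge s\bigr)\le Ce^{-cs},\qquad s\ge0.
\end{equation}
We use the slicing theorem of Klartag and Lehec \cite{KlartagLehec2025} in its
equivalent form for log-concave densities (see \cite[Chapter~2]{BGVV2014}):
\begin{equation}\label{eq:slicing}
\sup p_F\le C^{\dim F}\qquad\text{for every subspace }F\subset\R^n.
\end{equation}

\subsection{Flattenings of cumulants}

We regard a tensor $A\in(\R^n)^{\otimes j}$ as a multilinear form with $j$
slots, and write $\|A\|$ for its Hilbert--Schmidt norm. Its restriction to a
subspace is $A|_E:=P_E^{\otimes j}A$. A division of the slots into two nonempty
groups, called input and output, turns $A$ into a linear operator, called a
\emph{flattening}. Let $\|A\|_*$ be the largest operator norm of a flattening.
Projecting some of the slots increases neither norm. If $M$ is a matrix,
$A(M,\cdot)$ denotes the contraction of two slots of $A$ with $M$. For $j\ge3$,
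\begin{equation}\label{eq:flattening}
\|A\|^2\le n\|A\|_*^2,
\qquad
\|A(M,\cdot)\|\le\|A\|_*\|M\|.
\end{equation}

Let $\Psi(s)=\E e^{\inner sX}$, which is finite near $0$, and let
$\kappa_j=\nabla^j\log\Psi(0)$ be the $j$th cumulant tensor. The cumulants of
$P_EX$ are the tensors $\kappa_j|_E$, and
\begin{equation}\label{eq:beta-trace}
\kappa_4(I,I)=\E|X|^4-n^2-2n=\beta n.
\end{equation}
By \eqref{eq:poincare}, $|\beta|\le C$. For flattenings with a single input
slot, the next estimate is one of the steps in \cite{BKL2026}. We deduce the
general case from \eqref{eq:poincare}, using the polynomials that represent the
derivatives of the tilt averages considered there.

\begin{lemma}\label{lem:cumulants}
For every $j\ge2$, one has $\|\kappa_j\|_*\le C^jj!$.
\end{lemma}

\begin{proof}
Define symmetric tensor-valued polynomials $\mathcal A_p$ by
$e^{\inner sx}/\Psi(s)=\sum_{p\ge0}\inner{\mathcal A_p(x)}{s^{\otimes p}}$.
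Then $\mathcal A_0=1$ and $\E\mathcal A_p(X)=0$ for $p\ge1$. For a symmetric
tensor $B$ and a vector $u$, we have
$\partial_u\inner{\mathcal A_p}B=\inner{\mathcal A_{p-1}}{B(u,\cdot)}$. With
$a=\sqrt{C_P}$, induction and \eqref{eq:poincare} give
$\E\inner{\mathcal A_p(X)}B^2\le a^{2p}\|B\|^2$.

A polynomial of bidegree $(p,q)$ in $(s,t)$ corresponds to an operator between
symmetric tensors of orders $p$ and $q$; give it the operator norm. This norm
is submultiplicative, because multiplication of polynomials is a tensor product
followed by symmetrization on each side. By the Cauchy--Schwarz inequality, the
term of bidegree $(p,q)$ in
\[
R(s,t):=\frac{\Psi(s+t)}{\Psi(s)\Psi(t)}-1
=\sum_{p,q\ge1}\E\bigl[\inner{\mathcal A_p(X)}{s^{\otimes p}}
\inner{\mathcal A_q(X)}{t^{\otimes q}}\bigr]
\]
has norm at most $a^{p+q}$. The corresponding term of $\log(1+R)$ is
$\kappa_{p+q}(s^{\otimes p},t^{\otimes q})/(p!\,q!)$. Its norm is thus at most
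the coefficient of $x^py^q$ in
\[
-\log\Bigl(1-\frac{ax}{1-ax}\cdot\frac{ay}{1-ay}\Bigr).
\]
This series has nonnegative coefficients and equals $\log(4/3)<1$ at
$x=y=1/(3a)$. Hence the flattening of $\kappa_{p+q}$ with $p$ input slots has
norm at most $p!\,q!\,(3a)^{p+q}$.
\end{proof}

\subsection{Insertion of a random unit vector}

\begin{lemma}\label{lem:sphere}
Let $P$ be the orthogonal projection onto a subspace of dimension
$\nu\ge n/2$, and let $e$ be uniform on the unit sphere of that subspace. Fix
$l\ge1$ slots of a tensor $A$. Then
\begin{equation}\label{eq:sphere-moment}
\E\|A(e^{\otimes l},\cdot)\|^2
\le\Bigl(\frac{4l}n\Bigr)^l\max_{A'}\|A'\|^2
\le(4l)^l\,n^{-\lceil l/2\rceil}\|A\|^2,
\end{equation}
where $A'$ runs over the tensors obtained from $A$ by contracting zero or more
disjoint pairs of these $l$ slots with $P$. For $l=2$, moreover,
\begin{equation}\label{eq:sphere-variance}
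\E\|A(e\otimes e-P/\nu,\cdot)\|^2\le\frac{8\|A\|^2}{n^2}.
\end{equation}
\end{lemma}

\begin{proof}
By Wick's formula, $\E e^{\otimes2l}$ is the sum, over the $(2l-1)!!\le(2l)^l$
pairings of the slots, of the corresponding products of copies of $P$, divided
by $\nu(\nu+2)\cdots(\nu+2l-2)\ge(n/2)^l$. Apply this to the two copies of $A$
in the squared norm. The pairs lying within one copy produce contractions $A'$
and $A''$. The other pairs join $A'$ to $A''$ through $P$, so the resulting
term is at most $\|A'\|\|A''\|$. This proves the first inequality. Each
contraction multiplies the squared norm by at most $\|P\|^2\le n$, which gives
the second. For $l=2$, the same formula bounds the second moment by
$(\|A(P,\cdot)\|^2+2\|A\|^2)/\nu^2$. Subtracting the squared norm of the mean
$A(P,\cdot)/\nu$ yields \eqref{eq:sphere-variance}.
\end{proof}

\subsection{Hermite expansions and random restrictions}

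Let $V$ be a Euclidean space with standard Gaussian measure $\gamma_V$, let
$Z\sim\gamma_V$, and write $\|\cdot\|_2$ for the norm of $L^2(\gamma_V)$. The
Hermite tensors $H_k(y)=\E(y+\mathrm iZ)^{\otimes k}$ have the generating
function
\[
e^{\inner sy-|s|^2/2}=\sum_{k\ge0}\frac{\inner{H_k(y)}{s^{\otimes k}}}{k!}.
\]
For symmetric $B$, one has $\|\inner B{H_k}\|_2^2=k!\|B\|^2$. Each
$g\in L^2(\gamma_V)$ is the orthogonal sum of its components
$g_k=\inner{\int gH_k\dd\gamma_V}{H_k}/k!$. For $E\subset V$, let $g^E$ be the
conditional expectation of $g$ given $P_Ey$ under $\gamma_V$. Then
$g^E\gamma_E$ is the image of $g\gamma_V$ under $P_E$, and
$\inner B{H_k}^E=\inner{B|_E}{H_k}$. If $\dim E=m$, then on $E$
\begin{equation}\label{eq:Q-hermite}
\inner{P_E\otimes P_E}{H_4}=Q_m,
\qquad
\|Q_m\|_2^2=8m(m+2).
\end{equation}

We say that a symmetric tensor $B$ of order $k$ has \emph{type} $l$ if
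$B(x,\dots,x)=|x|^{k-l}Y(x)$, with $Y$ harmonic and homogeneous of degree $l$.
Every symmetric tensor of order $k$ is an orthogonal sum of tensors of types
$k,k-2,\dots$.

\begin{lemma}\label{lem:restriction}
Let $D=\dim V\ge3$ and $1\le m\le D/2$. Let $E$ be a uniformly distributed
$m$-dimensional subspace of $V$, and set $t=|P_Eu|$ for a fixed unit vector
$u\in V$. Every symmetric tensor $B$ of order $k$ on $V$ satisfies
\begin{equation}\label{eq:restriction}
\E\|B|_E\|^2\le\E t^k\,\|B\|^2,
\qquad
\E t^k\le\Bigl(\frac{m+2k}D\Bigr)^{k/2}.
\end{equation}
If $k\le4$ and $B$ has type $l$, then
\begin{equation}\label{eq:restriction-type}
\E\|B|_E\|^2\le C\Bigl(\frac mD\Bigr)^{(k+l)/2}\|B\|^2.
\end{equation}
Finally, for $0<\delta\le1/4$,
\begin{equation}\label{eq:beta-tail}
\P(1-t^2\le\delta)\le(4\delta)^{D/4}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\E\|B|_E\|^2=\inner B{\E\,B|_E}$. Conditionally on $t$, the vector
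$P_Eu/t$ is uniform among the unit vectors whose inner product with $u$ is $t$.
By the Funk--Hecke formula, the map $B\mapsto\E\,B|_E$ therefore multiplies
tensors of type $l$ by $\E[t^kG_l(t)]$, where $G_l$ is the Gegenbauer
polynomial with $G_l(1)=1$. Laplace's formula states that
$G_l(t)=\E_\zeta(t+\mathrm i\zeta\sqrt{1-t^2})^l$, where $\zeta$ is a
coordinate of a uniform point of $S^{D-2}$. Thus $|G_l|\le1$, and
$|G_l(t)|\le C(t^l+D^{-l/2})$ for $l\le4$.

The variable $t^2$ has the law of $U/(U+U')$, where $U,U'$ are independent
chi-square variables with $m$ and $D-m$ degrees of freedom. Hence
$(\E t^k)^2\le\E t^{2k}=\prod_{a=0}^{k-1}(m+2a)/(D+2a)$, and
\eqref{eq:restriction} and \eqref{eq:restriction-type} follow. Also,
\[
\P(1-t^2\le\delta)
\le\E\exp\Bigl(\frac U4-\frac{1-\delta}{4\delta}U'\Bigr)
\le2^{m/2}(2\delta)^{(D-m)/2}\le(4\delta)^{D/4}.\qedhere
\]
\end{proof}

\section{Selection of an intermediate subspace}\label{sec:selection}

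In this section and the next, fix $m\ge1$ and set
\[
\eps:=\Bigl(\frac m{\sqrt n}\Bigr)^{1/5},
\qquad
d:=\lfloor\eps\sqrt n\rfloor,
\qquad
J:=\lceil\log n\rceil.
\]
We assume that $\eps\le\eps_0$, where $\eps_0$ is a sufficiently small absolute
constant. Since $\eps\ge n^{-1/10}$, this forces $n$ to be large. It also gives
\begin{equation}\label{eq:parameters}
\tfrac12n^{2/5}\le d\le\eps\sqrt n,
\qquad
\frac md\le2\eps^4,
\qquad
\eps^2d\ge1.
\end{equation}

We choose orthonormal vectors $e_1,\dots,e_d$ recursively. Given
$e_1,\dots,e_{i-1}$, let $P_i$ be the orthogonal projection onto
\begin{equation}\label{eq:constraints}
W_i:=\{e_a,\ \kappa_3(e_a,e_b,\cdot):a,b<i\}^\perp,
\end{equation}
and take $e_i$ uniformly from the unit sphere of $W_i$. In particular,
$P_1=I$. Write $n_i=\dim W_i$, $\Pi_i=\sum_{a\le i}e_a\otimes e_a$, and
$F=\operatorname{span}\{e_1,\dots,e_d\}$. The spaces $W_i$ decrease, and
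$n_i-n_{i+1}\le i+1\le d$ for $i<d$. Thus, for $1\le i'\le i\le d$,
\begin{equation}\label{eq:projections}
n_i\ge n-d^2\ge\frac n2,
\qquad
\|P_i-P_{i'}\|^2\le(i-i')d,
\qquad
\Bigl\|\frac{P_i}{n_i}-\frac In\Bigr\|^2=\frac1{n_i}-\frac1n\le\frac{2d^2}{n^2}.
\end{equation}
Lemma~\ref{lem:sphere} will always be applied to $e_i$ conditionally on
$e_1,\dots,e_{i-1}$.

\subsection{The third cumulant}

\begin{proposition}\label{prop:cubic}
There is a subspace $V\subset F$, determined by $e_1,\dots,e_d$, such that
$\dim V\ge(1-2\eps^2)d$ and, with $\tau:=P_V\kappa_3(P_V,\cdot)$,
\[
\E\bigl[\|\kappa_3|_V\|^2+|\tau|^2\bigr]\le\frac{Cd^2}{\eps^2n^2}.
\]
\end{proposition}

\begin{proof}
By \eqref{eq:constraints}, $\kappa_3(e_a,e_b,e_i)=0$ for $a,b<i$. Hence, for
$x\in F$,
\begin{equation}\label{eq:cubic-form}
\kappa_3(x,x,x)=\sum_{i=1}^d\inner x{e_i}^2\inner x{z_i},
\qquad
z_i:=3\Pi_{i-1}\kappa_3(e_i,e_i,\cdot)+\kappa_3(e_i,e_i,e_i)e_i.
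\end{equation}
Put $b_i:=\Pi_{i-1}\kappa_3(P_i,\cdot)$, so that $b_1=0$.
Lemma~\ref{lem:cumulants} gives $\sum_{a<i}\|\kappa_3(e_a,\cdot,\cdot)\|^2\le Cd$.
It also gives $\E\kappa_3(e_i,e_i,e_i)^2\le C/n^2$, in view of
\eqref{eq:flattening} and the first bound in \eqref{eq:sphere-moment}. By
\eqref{eq:sphere-variance}, therefore,
\begin{equation}\label{eq:cubic-fluctuation}
\E|z_i-3b_i/n_i|^2\le Cd/n^2.
\end{equation}
The vectors $b_i$ vary slowly with $i$. For $i'\le i$,
\[
b_i-b_{i'}=\Pi_{i-1}\kappa_3(P_i-P_{i'},\cdot)
+\sum_{a=i'}^{i-1}\kappa_3(P_{i'},e_a)e_a.
\]
The first term has squared norm at most $C(i-i')d$ by \eqref{eq:projections}.
In the sum, $P_{i'}$ is determined before $e_a$ is chosen, and
$|\kappa_3(P_{i'},\cdot)|^2\le Cn$, so $\E\kappa_3(P_{i'},e_a)^2\le C$. Thus
$\E|b_i-b_{i'}|^2\le C(i-i')d$.

Let $L=\lceil\eps^{-2}\rceil$, and let $F'$ consist of the vectors of $F$
orthogonal to every $b_{i'}$ with $L\mid i'$. Its codimension in $F$ is at most
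$\eps^2d$. For each $i$, comparison with the largest $i'\le i$ in
$\{1,L,2L,\dots\}$ gives $\E|P_{F'}b_i|^2\le CLd$. By \eqref{eq:cubic-form},
$\kappa_3|_{F'}$ is obtained by restricting and symmetrizing
$\sum_ie_i\otimes e_i\otimes P_{F'}z_i$. Together with
\eqref{eq:cubic-fluctuation}, this yields
\[
\E\|\kappa_3|_{F'}\|^2\le\sum_{i=1}^d\E|P_{F'}z_i|^2\le\frac{CLd^2}{n^2}.
\]

Finally, let $\tau'=P_{F'}\kappa_3(P_{F'},\cdot)$ and
$V=F'\cap\{\tau'\}^\perp$. The codimension of $V$ in $F$ is at most
$\eps^2d+1\le2\eps^2d$. If $\tau'=0$, then $\tau=0$. Otherwise
$P_V=P_{F'}-u\otimes u$ with $u=\tau'/|\tau'|$, and
$\tau=-P_V\kappa_3(u,u,\cdot)$. In both cases $|\tau|$ and $\|\kappa_3|_V\|$
are at most $\|\kappa_3|_{F'}\|$.
\end{proof}

\subsection{Cumulants of higher order}

The next proof applies the desired estimate to a second tensor built from the
first. For this reason we allow nonsymmetric tensors of arbitrary order.

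\begin{proposition}\label{prop:self-bounding}
Every deterministic tensor $A$ of order at least four satisfies
\[
\E\|A|_F\|^2\le C\,\frac{d^2}{n^2}\,\|A\|_*^2.
\]
\end{proposition}

\begin{proof}
Let $\mathcal T$ be the class of tensors $A$ of order at least four with
$\|A\|_*\le1$. For $A\in\mathcal T$ and a set $R$ of two slots, let
$\widetilde A$ be the contraction of two copies of $A$ with each other along
$R$. We claim that $\widetilde A\in\mathcal T$. Its order is at least four.
Given a flattening of $\widetilde A$, we can number the two copies so that the
first contains an input slot and the second contains an output slot. Use the
first copy to map its input slots to its output slots and $R$. Then use the
second copy to map its input slots and $R$ to its output slots. Each of these
maps is a flattening of $A$ tensored with an identity, and their composition is
the given flattening. This proves the claim.

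For a set $S$ of slots, let $A_{S,i}$ be obtained by applying $\Pi_i$ to the
slots in $S$. Its norm is nondecreasing in $i$. For $0\le k\le4$, put
\[
N_k:=\sup\bigl\{\E\|A_{S,d}\|^2:A\in\mathcal T,\ |S|=k\bigr\}\le n.
\]
It suffices to prove $N_4\le Cd^2/n^2$. By orthogonality,
\begin{equation}\label{eq:increment}
\|A_{S,i}\|^2-\|A_{S,i-1}\|^2
=\sum_{\varnothing\ne R\subset S}\|A_{S\setminus R,i-1}(e_i^{\otimes R},\cdot)\|^2,
\end{equation}
where $e_i$ is inserted in the slots of $R$. We estimate each term by the first
bound in \eqref{eq:sphere-moment}. By \eqref{eq:flattening}, the tensors $A'$
there satisfy $\|A'\|^2\le n$ if at most one pair is contracted, and
$\|A'\|^2\le n^2$ if two pairs are contracted. So the expectation of a term in
\eqref{eq:increment} is at most $CN_{|S|-1}/n$ if $|R|=1$, at most $C/n$ if
$|R|=2$, and at most $C/n^2$ if $|R|\in\{3,4\}$. Summing over $i$ and using
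$d^2\le n$, we obtain in turn
\[
N_1\le Cd,\qquad N_2\le C,\qquad N_3\le Cd/n.
\]

For $|S|=4$ and $|R|=2$ we need a better bound. Let $M$ be the flattening of
$A_{S\setminus R,i-1}$ with input $R$. Then
\[
\|A_{S\setminus R,i-1}(P_i,\cdot)\|^2\le n\|M\|_{\rm op}^2\le n\|MM^*\|.
\]
As a tensor, $MM^*$ is $\widetilde A$ with $\Pi_{i-1}$ applied to four slots.
The claim gives $\E\|MM^*\|\le\sqrt{N_4}$. Hence the term in question has
expectation at most $C(N_2+n\sqrt{N_4})/n^2$, and
\[
N_4\le Cd\Bigl(\frac{N_3}n+\frac{\sqrt{N_4}}n+\frac1{n^2}\Bigr)
\le C\frac{d^2}{n^2}+C\frac dn\sqrt{N_4}.
\]
Since $N_4$ is finite, $N_4\le Cd^2/n^2$.
\end{proof}

\begin{corollary}\label{cor:higher}
One has
\[
\E\Bigl[\sum_{j=4}^8\|\kappa_j|_F\|+\sum_{j=9}^JJ^{j/2}\|\kappa_j|_F\|\Bigr]
\le C\frac dn.
\]
\end{corollary}

\begin{proof}
For $j\le8$, apply Proposition~\ref{prop:self-bounding} and
Lemma~\ref{lem:cumulants}. Let $9\le j\le J$. Suppose that $i_1,\dots,i_j$ take
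$q$ distinct values, with multiplicities $l_1,\dots,l_q$, and put
$w=\sum_a\lceil l_a/2\rceil\ge\max\{q,j/2\}$. Apply the second bound in
\eqref{eq:sphere-moment} to these $q$ vectors, in decreasing order of their
indices. This gives
\[
\E\,\kappa_j(e_{i_1},\dots,e_{i_j})^2\le(4j)^jn^{-w}\|\kappa_j\|^2.
\]
There are at most $j^j$ patterns of coincidences among the indices, and each
occurs for at most $d^q\le d^w$ choices of indices. Since
$\|\kappa_j\|^2\le nC^jj^{2j}$,
\[
\E\|\kappa_j|_F\|^2\le(CJ^4)^j\,n\Bigl(\frac dn\Bigr)^{j/2}
\le\frac{d^2}{n^2}(CJ^4)^jn^{(8-j)/4}
\le\frac{d^2}{n^2}\bigl(CJ^4n^{-1/36}\bigr)^j.
\]
As $n$ is large, $J^{j/2}\E\|\kappa_j|_F\|\le2^{-j}d/n$.
\end{proof}

\subsection{The double trace of the fourth cumulant}

\begin{proposition}\label{prop:trace}
One has
\[
\E\Bigl|\kappa_4(P_F,P_F)-\beta\frac{d^2}n\Bigr|\le C\eps\frac{d^2}n.
\]
\end{proposition}

\begin{proof}
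Write $e_i\otimes e_i=I/n+U_i+U_i'$, where $U_i=e_i\otimes e_i-P_i/n_i$ and
$U_i'=P_i/n_i-I/n$. The matrices $\kappa_4(U_i,\cdot)$ are martingale
differences, and \eqref{eq:sphere-variance} gives
$\E\|\kappa_4(U_i,\cdot)\|^2\le C/n$. Also $\|U_i'\|\le Cd/n$ by
\eqref{eq:projections}. Thus $R_i:=\kappa_4(\Pi_i-iI/n,\cdot)$ satisfies
\[
(\E\|R_i\|^2)^{1/2}\le C\Bigl(\sqrt{\frac dn}+\frac{d^2}n\Bigr)
\le\frac{C\eps d}{\sqrt n},
\]
and consequently $(\E\|\kappa_4(\Pi_i,\cdot)\|^2)^{1/2}\le Cd/\sqrt n$. By
\eqref{eq:beta-trace},
\[
\kappa_4(\Pi_{i-1},e_i\otimes e_i)-\frac{(i-1)\beta}n
=\kappa_4(\Pi_{i-1},U_i)+\kappa_4(\Pi_{i-1},U_i')+\inner{R_{i-1}}{I/n}.
\]
The three terms on the right have $L^2$ norms at most $Cd/n^{3/2}$,
$Cd^2/n^{3/2}$, and $C\eps d/n$, respectively; for the first one we used
\eqref{eq:sphere-variance} again. Each of these is at most $C\eps d/n$.
Moreover, $\E\kappa_4(e_i^{\otimes4})^2\le C/n^2$ by \eqref{eq:flattening} and
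the first bound in \eqref{eq:sphere-moment}. Insert these estimates in
\[
\kappa_4(P_F,P_F)=\sum_{i=1}^d
\bigl[\kappa_4(e_i^{\otimes4})+2\kappa_4(\Pi_{i-1},e_i\otimes e_i)\bigr].
\]
The main term is $\beta d(d-1)/n$, and $d/n\le\eps d^2/n$, so the assertion
follows.
\end{proof}

\section{Gaussian approximation on the selected subspace}\label{sec:density}

\subsection{Truncation and tail control}

The ratio $p_F/\varphi_d$ need not belong to $L^2(\gamma_F)$, so we first
remove a set of small measure. We then estimate a second moment by means of two
independent copies of $X$, as is customary for uniformly distributed directions
\cite{BCG2023,Klartag2026}. Positive definiteness will let us replace the
random projections $P_i$ by the identity.

\begin{proposition}\label{prop:mehler}
Fix $r\in(0,1)$, and let $\eps_0$ be small enough in terms of $r$. There is a
Borel set $G\subset\R^n$, determined by $e_1,\dots,e_d$, with the following
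properties. If $g\gamma_F$ is the image of $\mathbf 1_G\,\mu$ under $P_F$, then
\[
\mu(G^c)\le Ce^{-cn^{1/5}},
\qquad
\|g\|_2^2\le C_1^d,
\qquad
\E\sum_{k\ge0}r^k\|g_k\|_2^2\le C_r.
\]
Here $C_1\ge1$ is absolute and $C_r$ depends only on $r$.
\end{proposition}

\begin{proof}
Put $\eta=n^{-1/4}$, and for $1\le i\le d$ define
\[
G_i:=\Bigl\{x:\Bigl|\frac{|P_ax|^2}{n_a-4}-1\Bigr|\le\eta
\text{ for all }a\le i\Bigr\},
\qquad
G:=G_d\cap\{|P_Fx|\le2\sqrt d\}.
\]
Set $G_0=G_1$. The set $G_i$ is determined by $e_1,\dots,e_{i-1}$ and lies in
the ball $|x|^2\le(1+\eta)n$. For a fixed orthogonal projection $P$ of rank
$\nu$, \eqref{eq:poincare} gives $|\E|PX|-\sqrt\nu|\le C$. By
\eqref{eq:concentration}, therefore,
$\mu(G^c)\le Cde^{-cn^{1/4}}+Ce^{-c\sqrt d}\le Ce^{-cn^{1/5}}$. Since $g$
vanishes for $|y|>2\sqrt d$, \eqref{eq:slicing} gives
$\|g\|_2^2\le\sup g\le(2\pi)^{d/2}e^{2d}\sup p_F\le C_1^d$.

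For the last assertion, consider the Mehler kernel
\[
M_r(u,v)=\frac{1}{\sqrt{1-r^2}}\exp\Bigl(-\frac12(u,v)B(u,v)^{\mathsf T}\Bigr),
\qquad
B=\frac1{1-r^2}\begin{pmatrix}r^2&-r\\-r&r^2\end{pmatrix}.
\]
It is both pointwise positive and positive definite. By Schur's product
theorem, so is
$\mathcal M_i(x,x'):=\prod_{a\le i}M_r(\inner{e_a}x,\inner{e_a}{x'})$. Mehler's
formula gives
\begin{equation}\label{eq:mehler}
\sum_{k\ge0}r^k\|g_k\|_2^2=\iint_{G\times G}\mathcal M_d\dd\mu\dd\mu.
\end{equation}

Condition on $e_1,\dots,e_{i-1}$, write $\E_i$ for the expectation over $e_i$,
and fix $x,x'\in G_i$. The projection of $e_i$ onto a two-dimensional subspace
of $W_i$ containing $P_ix$ and $P_ix'$ has density
$\frac{n_i-2}{2\pi}(1-|z|^2)_+^{(n_i-4)/2}$. This is at most $(n_i-2)/(n_i-4)$
times the density of $N(0,I_2/(n_i-4))$. Under the latter law, the pair
$(\inner zx,\inner z{x'})$ has covariance
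\[
\Gamma=\begin{pmatrix}1+s&\rho_i\\\rho_i&1+s'\end{pmatrix},
\qquad
\rho_i=\frac{\inner{P_ix}{x'}}{n_i-4},
\qquad |s|,|s'|\le\eta,\quad|\rho_i|\le1+\eta.
\]
Direct calculation gives $(1-r^2)\det(I_2+\Gamma B)=(1-r\rho_i)^2-r^2ss'$. For
large $n$, this is bounded below by a positive constant depending on $r$. Since
$B$ has only one negative eigenvalue, $I_2+\Gamma^{1/2}B\Gamma^{1/2}$ is then
positive definite. The Gaussian expectation of $M_r$ is thus
$((1-r\rho_i)^2-r^2ss')^{-1/2}$, and
\begin{equation}\label{eq:one-step}
\E_iM_r(\inner{e_i}x,\inner{e_i}{x'})\le\frac{e^{C_r\eta^2}}{1-r\rho_i(x,x')}.
\end{equation}

Let $\bar r=(1+r)/2$ and $\Lambda(x,x')=(1-\bar r\inner x{x'}/n)^{-1}$. For
small $\eps_0$ we have $\bar r(1+\eta)\le(1+\bar r)/2$ and, by
\eqref{eq:projections}, $r/(n_i-4)\le\bar r/n$. The kernels
$u=\bar r\inner x{x'}/n$, $v=r\rho_i$, and $u-v$ are therefore positive
definite, and $|u|,|v|$ are bounded away from $1$ on $G_i\times G_i$. By
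Schur's theorem and the geometric series, both $\Lambda$ and
\begin{equation}\label{eq:kernel-comparison}
\Lambda-\frac1{1-r\rho_i}=(u-v)\cdot\frac1{1-u}\cdot\frac1{1-v}
\end{equation}
are positive definite on $G_i$. Define
$\Xi_i:=\iint_{G_i\times G_i}\mathcal M_i\Lambda^{d-i}\dd\mu\dd\mu$. Then
\begin{align*}
\E_i\Xi_i
&\le e^{C_r\eta^2}\iint_{G_i\times G_i}
\frac{\mathcal M_{i-1}\Lambda^{d-i}}{1-r\rho_i}\dd\mu\dd\mu\\
&\le e^{C_r\eta^2}\iint_{G_i\times G_i}\mathcal M_{i-1}\Lambda^{d-i+1}\dd\mu\dd\mu
\le e^{C_r\eta^2}\,\Xi_{i-1}.
\end{align*}
The first inequality is \eqref{eq:one-step}. The second holds because the
product of \eqref{eq:kernel-comparison} and $\mathcal M_{i-1}\Lambda^{d-i}$ is
a continuous positive definite kernel on the compact set $G_i$, and so has a
nonnegative integral. The third uses pointwise positivity and
$G_i\subset G_{i-1}$.

Since $d\eta^2\le1$, we get $\E\Xi_d\le C_r\Xi_0$. On $G_0\times G_0$ we have
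$\Lambda^d\le\exp(C_rd|\inner x{x'}|/n)$ and $d|x'|/n\le2\eps$. Integrating
first in $x$ and applying \eqref{eq:concentration} to a linear function gives
$\Xi_0\le C$ for small $\eps_0$. The right-hand side of \eqref{eq:mehler} is at
most $\Xi_d$, so the proof is complete.
\end{proof}

\subsection{Hermite coefficients of low degree}

Choose an absolute constant $\delta\in(0,1/4]$ with
$(4\delta)^{1/8}C_1\le e^{-1}$, and set $r=\sqrt{1-\delta}$. By Markov's
inequality, there is a realization of $e_1,\dots,e_d$ for which each of the
four random variables in Propositions~\ref{prop:cubic}, \ref{prop:trace},
\ref{prop:mehler} and Corollary~\ref{cor:higher} is at most five times the
bound on its expectation. We fix such a realization from now on. Thus $F$, $V$,
$G$, and $g$ are deterministic, and those four estimates hold without the
expectations. Put $D=\dim V\ge(1-2\eps^2)d\ge d/2$.

Using the Hermite tensors of $V$, define
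\[
h_k:=\E H_k(P_VX),\qquad f_k:=\frac{\inner{h_k}{H_k}}{k!}.
\]

\begin{lemma}\label{lem:low-degree}
One has $h_0=1$, $h_1=h_2=0$, $h_3=\kappa_3|_V$, and $h_4=\kappa_4|_V$.
Moreover,
\[
\|f_k\|_2\le C\frac dn\quad(4\le k\le J),
\qquad
\|f_k-g_k^V\|_2\le n^{-3}\quad(0\le k\le J).
\]
\end{lemma}

\begin{proof}
For small $s\in V$,
\[
\sum_{k\ge0}\frac{\inner{h_k}{s^{\otimes k}}}{k!}
=\Psi(s)e^{-|s|^2/2}
=\exp\Bigl(\sum_{j\ge3}\frac{\kappa_j(s^{\otimes j})}{j!}\Bigr).
\]
This identifies $h_0,\dots,h_4$. By Proposition~\ref{prop:cubic} and
Corollary~\ref{cor:higher},
$S:=\sum_{j=3}^JJ^{j/2}\|\kappa_j|_V\|\le CJ^4/\sqrt n$. Expand the
exponential, and recall that symmetrization does not increase the
Hilbert--Schmidt norm. Since $\|f_k\|_2=\sqrt{k!}\,\|h_k/k!\|$ and
$\sqrt{k!}\le J^{k/2}$, we obtain, for $4\le k\le J$,
\[
\|f_k\|_2\le\|\kappa_k|_V\|+\sum_{q\ge2}\frac{S^q}{q!}
\le C\frac dn+C\frac{J^8}n\le C\frac dn.
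\]

Next, $\|H_k(y)\|^2\le\E(|y|^2+|Z|^2)^k$, so \eqref{eq:concentration} gives
$\E\|H_k(P_VX)\|^2\le(Cn)^J$ for $k\le J$. By the Cauchy--Schwarz inequality,
\[
\|f_k-g_k^V\|_2\le\bigl\|\E[H_k(P_VX)\mathbf 1_{G^c}(X)]\bigr\|
\le(Cn)^{J/2}\mu(G^c)^{1/2}\le n^{-3}.\qedhere
\]
\end{proof}

\subsection{The first-order expansion}

\begin{theorem}\label{thm:expansion}
There are absolute constants $c_0,C>0$ with the following property. Let $X$ be
an isotropic log-concave random vector in $\R^n$, and let
$1\le m\le c_0\sqrt n$. Then there is an $m$-dimensional subspace $E$ such
that, with $\beta$ and $Q_m$ as in \eqref{eq:def-beta-Q},
\begin{equation}\label{eq:expansion}
\Bigl\|p_E-\varphi_m-\frac{\beta}{8n}Q_m\varphi_m\Bigr\|_{L^1(E)}
\le C\,\frac mn\Bigl(\frac m{\sqrt n}\Bigr)^{1/5}.
\end{equation}
\end{theorem}

\begin{proof}
Take $c_0=\eps_0^5$, and let $E$ be a uniformly distributed $m$-dimensional
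subspace of $V$. We have $\|p_E-g^E\varphi_m\|_{L^1(E)}=\mu(G^c)$. By
Lemma~\ref{lem:low-degree} and orthogonality, the left-hand side of
\eqref{eq:expansion} is therefore at most $\mu(G^c)+(J+1)n^{-3}+\mathcal R$,
where
\[
\mathcal R^2:=\|f_3^E\|_2^2+\Bigl\|f_4^E-\frac\beta{8n}Q_m\Bigr\|_2^2
+\sum_{k=5}^J\|f_k^E\|_2^2+\sum_{k>J}\|g_k^E\|_2^2.
\]
It suffices to prove $\E\mathcal R^2\le C\eps^2m^2/n^2$. We treat the four
terms with Lemma~\ref{lem:restriction}, using $m/d\le2\eps^4$ throughout.

\emph{Degree three.} The component of type $1$ of $\kappa_3|_V$ corresponds to
the polynomial $3|x|^2\inner\tau x/(D+2)$ and has squared norm
$3|\tau|^2/(D+2)$. By \eqref{eq:restriction-type} and
Proposition~\ref{prop:cubic},
\[
\E\|f_3^E\|_2^2
\le C\Bigl(\frac md\Bigr)^3\|\kappa_3|_V\|^2
+C\Bigl(\frac md\Bigr)^2\frac{|\tau|^2}d
\le C\Bigl(\frac md\Bigr)^3\frac{d^2}{\eps^2n^2}\le C\eps^2\frac{m^2}{n^2}.
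\]

\emph{Degree four.} The component of type $0$ of $\kappa_4|_V$ corresponds to
$3b|x|^4$, where $b=\kappa_4(P_V,P_V)/(D(D+2))$. By \eqref{eq:Q-hermite}, it
contributes exactly $bQ_m/8$ to $f_4^E$. The other components have types $2$
and $4$, so
\[
\E\Bigl\|f_4^E-\frac b8Q_m\Bigr\|_2^2
\le C\Bigl(\frac md\Bigr)^3\frac{d^2}{n^2}\le C\eps^4\frac{m^2}{n^2}.
\]
Since $\|P_F\otimes P_F-P_V\otimes P_V\|^2=d^2-D^2\le4\eps^2d^2$, we have
\[
|\kappa_4(P_F,P_F)-\kappa_4(P_V,P_V)|\le2\eps d\,\|\kappa_4|_F\|
\le C\eps\frac{d^2}n.
\]
Proposition~\ref{prop:trace} now gives $|b-\beta/n|\le C\eps/n$, and hence
$\|(b-\beta/n)Q_m\|_2\le C\eps m/n$.

\emph{Degrees $5,\dots,J$.} For small $\eps_0$ we have $(m+2J)/D\le e^{-10}$.
For $5\le k\le J$, \eqref{eq:restriction} then gives
$\E t^k\le(3km/D)^{5/2}e^{-5(k-5)}$. By Lemma~\ref{lem:low-degree},
\[
\sum_{k=5}^J\E\|f_k^E\|_2^2\le C\Bigl(\frac md\Bigr)^{5/2}\frac{d^2}{n^2}
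\le C\eps^2\frac{m^2}{n^2}.
\]

\emph{Degrees above $J$.} For $k>J$ we have
$t^k\le(t/r)^Jr^k+\mathbf 1_{\{t>r\}}$. Also $\|g_k^V\|_2\le\|g_k\|_2$,
$\E t^J\le e^{-5J}$, and $r\ge e^{-1}$. By \eqref{eq:restriction},
\eqref{eq:beta-tail}, and Proposition~\ref{prop:mehler},
\begin{align*}
\sum_{k>J}\E\|g_k^E\|_2^2
&\le r^{-J}\,\E t^J\sum_{k\ge0}r^k\|g_k\|_2^2+\P(t>r)\|g\|_2^2\\
&\le Ce^{-4J}+(4\delta)^{d/8}C_1^d\le Cn^{-4}+e^{-d}.
\end{align*}
This too is at most $C\eps^2m^2/n^2$.
\end{proof}

\section{Extremality of Euclidean balls}\label{sec:ball}

We now specialize to uniform measures on convex bodies and study the invariant
$\Delta_m$ of \eqref{eq:def-Delta}.

\subsection{The total variation constant}

Let $\chi_m$ be the chi-square density with $m$ degrees of freedom, and put
$s_\pm=m+2\pm\sqrt{2(m+2)}$.

\begin{lemma}\label{lem:constant}
The constant $\widehat C_m=\frac18\int|Q_m|\varphi_m$ is given by
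\begin{equation}\label{eq:constant}
\widehat C_m=\sqrt{\frac{m+2}2}\,\bigl[s_-\chi_m(s_-)+s_+\chi_m(s_+)\bigr].
\end{equation}
Moreover, $\widehat C_m/m\to(2\pi e)^{-1/2}$ as $m\to\infty$, and
$cm\le\widehat C_m\le Cm$ for all $m\ge1$.
\end{lemma}

\begin{proof}
With $s=|y|^2$, we have $Q_m=(s-s_-)(s-s_+)$ and
\[
(s-s_-)(s-s_+)\chi_m(s)=-2\,\frac{d}{ds}\bigl[s(s-m-2)\chi_m(s)\bigr].
\]
As $Q_m$ has Gaussian mean zero, $\int|Q_m|\varphi_m$ is twice the integral of
its negative part, which equals $4[s(s-m-2)\chi_m(s)]_{s_-}^{s_+}$. This is
\eqref{eq:constant}. Stirling's formula gives
$\sqrt{2m}\,\chi_m(s_\pm)\to(2\pi e)^{-1/2}$, and the other assertions follow.
\end{proof}

Since $s\chi_1(s)=\sqrt s\,\varphi_1(\sqrt s)$, the case $m=1$ of
\eqref{eq:constant} is the constant $\widehat C_{\rm TV}$ of
\cite{ChenHuang2026}.

\subsection{The sharp bound for convex bodies}

Chen and Klartag \cite[Corollary~1.3]{ChenKlartag2026} proved that an isotropic
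vector distributed uniformly on a convex body in $\R^n$ satisfies
\begin{equation}\label{eq:chen-klartag}
\Var|X|^2\le\frac{4n(n+1)^2}{(n+3)(n+4)}\le4n.
\end{equation}

\begin{theorem}\label{thm:extremal}
Let $1\le m\le c_0\sqrt n$ and $\eps=(m/\sqrt n)^{1/5}$. Then
\[
(1-C\eps)\frac{\widehat C_m}n\le\Delta_m(B_n)\le\sup_K\Delta_m(K)
\le(1+C\eps)\frac{\widehat C_m}n,
\]
where the supremum is over all convex bodies in $\R^n$. For the isotropic ball,
every $m$-dimensional subspace $E$ satisfies
\begin{equation}\label{eq:ball-expansion}
\Bigl\|p_E-\varphi_m+\frac1{4n}Q_m\varphi_m\Bigr\|_{L^1(E)}\le C\eps\frac mn.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:constant}, the subspace given by Theorem~\ref{thm:expansion}
satisfies
\begin{equation}\label{eq:tv-formula}
\Bigl|\dTV(p_E,\varphi_m)-\frac{|\beta|}2\cdot\frac{\widehat C_m}n\Bigr|
\le C\eps\frac{\widehat C_m}n.
\end{equation}
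For a convex body, \eqref{eq:chen-klartag} gives $-2\le\beta\le2$, which proves
the upper bound. The isotropic ball has radius $\sqrt{n+2}$, so
$\E|X|^4=n(n+2)^2/(n+4)$ and $\beta=-2+4/(n+4)$. By rotation invariance,
\eqref{eq:expansion} and \eqref{eq:tv-formula} then hold for every $E$. Since
$1/n\le\eps$, they give \eqref{eq:ball-expansion} and the lower bound.
\end{proof}

\begin{remark}
An arbitrary isotropic log-concave vector satisfies $\Var|X|^2\le8n$
\cite[Theorem~1.1]{ChenKlartag2026}. For $m\le c_0\sqrt n$, it therefore has a
marginal with $\dTV(p_E,\varphi_m)\le(3+C\eps)\widehat C_m/n$, by
\eqref{eq:tv-formula}. We do not claim that the factor $3$, or the exponent
$1/5$ in the definition of $\eps$, is optimal.
\end{remark}

\subsection{Marginals of the cube and the critical dimension}

The lower bound below uses a fourth-order integration by parts, in the spirit
of the higher-order Stein kernels of Fathi \cite{Fathi2021}. We also need the
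inequality
\begin{equation}\label{eq:carbery-wright}
\E q(Y)^4\le C\bigl(\E q(Y)^2\bigr)^2,
\end{equation}
valid for every log-concave vector $Y$ and every polynomial $q$ of degree at
most four \cite[Theorem~7]{CarberyWright2001}.

\begin{theorem}\label{thm:cube}
Let $X$ be uniform on $[-\sqrt3,\sqrt3]^n$. For every $1\le m\le n$ and every
$m$-dimensional subspace $E$,
\[
\dTV(p_E,\varphi_m)\ge c\min\Bigl\{1,\frac{m^2}{n^{3/2}}\Bigr\}.
\]
\end{theorem}

\begin{proof}
Let $v_1,\dots,v_n$ be the projections of the coordinate vectors onto $E$. Then
$Y:=P_EX=\sum_iX_iv_i$ and $\sum_iv_i\otimes v_i=P_E$. Put
$A=\sum_iv_i^{\otimes4}$ and $\alpha=\|A\|$. Since $\sum_i|v_i|^2=m$,
\begin{equation}\label{eq:alpha}
\alpha^2=\sum_{i,j}\inner{v_i}{v_j}^4\ge\sum_i|v_i|^8\ge\frac{m^4}{n^3}.
\end{equation}
Let $Z\sim\gamma_E$ be independent of $Y$, and set
$Y_s=e^{-s}Y+\sqrt{1-e^{-2s}}\,Z$. Choose $s_0\ge1$ so that
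$\theta:=\alpha e^{-4s_0}=e^{-4}\min\{1,\alpha\}$.

Consider $q=\inner{A/\alpha}{H_4}$. The vector $Y_s$ is symmetric, isotropic,
and log-concave, and its fourth cumulant is $-\frac65e^{-4s}A$. Hence
\begin{equation}\label{eq:q-mean}
\E q(Y_s)=-\frac65\alpha e^{-4s},\qquad\E q(Z)=0,
\end{equation}
and $\E\nabla^jq(Y_s)=0$ for $j=1,2,3$. Four applications of
\eqref{eq:poincare} give $\Var q(Y_s)\le C$. By \eqref{eq:carbery-wright},
$\E q(Y_s)^4\le C$ for $s\ge s_0$. For $R>0$, the function
$\psi=q\mathbf 1_{\{|q|>R\}}$ thus satisfies
\begin{equation}\label{eq:psi-small}
\E\psi(Y_s)^2\le C/R^2,\qquad s\ge s_0.
\end{equation}

Let $\omega(x)=(x^2-3)^2/24$, so that $0\le\omega\le1$ on $[-\sqrt3,\sqrt3]$.
For smooth $w$, integration by parts gives
\[
\E[w''(X_i)-X_iw'(X_i)]=\E\Bigl[\frac{X_i^2-1}2\,w''(X_i)\Bigr]
=\E[\omega(X_i)w''''(X_i)].
\]
The function $\psi_s(y)=\E\psi(e^{-s}y+\sqrt{1-e^{-2s}}\,Z)$ is smooth and
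solves the Ornstein--Uhlenbeck equation. Applying the last identity in each
coordinate, we find
\[
\frac d{ds}\E\psi(Y_s)
=\sum_i\E\bigl[\partial_{v_i}^2\psi_s(Y)-X_i\partial_{v_i}\psi_s(Y)\bigr]
=\E\inner\Omega{\nabla^4\psi_s(Y)},
\]
where $\Omega=\sum_i\omega(X_i)v_i^{\otimes4}$. As $\inner{v_i}{v_j}^4\ge0$, we
have $\|\Omega\|\le\alpha$. Furthermore,
\[
\nabla^4\psi_s(y)=\frac{e^{-4s}}{(1-e^{-2s})^2}\,
\E\bigl[\psi(e^{-s}y+\sqrt{1-e^{-2s}}\,Z)H_4(Z)\bigr].
\]
Bessel's inequality and \eqref{eq:psi-small} give
$\E\|\nabla^4\psi_s(Y)\|\le Ce^{-4s}/R$ for $s\ge s_0$. Integrating over
$[s_0,\infty)$, we obtain $|\E\psi(Y_{s_0})-\E\psi(Z)|\le C\theta/R$.

Fix an absolute constant $R$ for which this bound is at most $\theta/5$. By
\eqref{eq:q-mean}, the expectations of $q-\psi$ at $Y_{s_0}$ and at $Z$ then
differ by at least $\theta$. Since $|q-\psi|\le R$, the laws of $Y_{s_0}$ and
$Z$ are at total variation distance at least $\theta/(2R)$. The
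Ornstein--Uhlenbeck transition preserves $\gamma_E$ and does not increase this
distance. Hence $\dTV(p_E,\varphi_m)\ge\theta/(2R)$, and \eqref{eq:alpha}
completes the proof.
\end{proof}

\begin{corollary}\label{cor:threshold}
Let $m=m(n)\ge1$. As $n\to\infty$,
\[
\frac{\sup_K\Delta_m(K)}{\Delta_m(B_n)}\longrightarrow
\begin{cases}
1,&\text{if }m/\sqrt n\to0,\\
\infty,&\text{if }m/\sqrt n\to\infty\text{ and }m/n\to0.
\end{cases}
\]
\end{corollary}

\begin{proof}
The first case is contained in Theorem~\ref{thm:extremal}. In the second,
Theorem~\ref{thm:cube} and \eqref{eq:brehm-voigt} bound the ratio from below by
$c\min\{n/m,\,m/\sqrt n\}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BK2026}
K.~Balasubramanian and S.~Kasiviswanathan,
\emph{A dimension-free bound on the Poincar\'e constant of isotropic
log-concave measures}, arXiv:2610.07728, 2026.

\bibitem{Birch1957}
B.~J.~Birch,
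\emph{Homogeneous forms of odd degree in a large number of variables},
Mathematika \textbf{4} (1957), 102--105.

\bibitem{BKL2026}
P.~Bizeul, B.~Klartag, and J.~Lehec,
\emph{Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture},
arXiv:2610.05474, 2026.

\bibitem{BCG2020}
S.~G.~Bobkov, G.~P.~Chistyakov, and F.~G\"otze,
\emph{Poincar\'e inequalities and normal approximation for weighted sums},
Electron. J. Probab. \textbf{25} (2020), Paper No.~155.

\bibitem{BCG2023}
S.~G.~Bobkov, G.~P.~Chistyakov, and F.~G\"otze,
\emph{Concentration and Gaussian Approximation for Randomized Sums},
Springer, Cham, 2023.

\bibitem{BGVV2014}
S.~Brazitikos, A.~Giannopoulos, P.~Valettas, and B.-H.~Vritsiou,
\emph{Geometry of Isotropic Convex Bodies},
Math. Surveys Monogr., vol.~196, Amer. Math. Soc., Providence, RI, 2014.

\bibitem{BrehmVoigt2000}
U.~Brehm and J.~Voigt,
\emph{Asymptotics of cross sections for convex bodies},
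Beitr\"age Algebra Geom. \textbf{41} (2000), 437--454.

\bibitem{CarberyWright2001}
A.~Carbery and J.~Wright,
\emph{Distributional and $L^q$ norm inequalities for polynomials over convex
bodies in $\R^n$}, Math. Res. Lett. \textbf{8} (2001), 233--248.

\bibitem{ChenHuang2026}
B.-S.~Chen and Y.-C.~Huang,
\emph{Sharp Gaussian asymptotics for marginals of Euclidean balls},
arXiv:2609.14924, 2026.

\bibitem{ChenKlartag2026}
Y.~Chen and B.~Klartag,
\emph{Digesting the proof of the sharp thin-shell inequality},
arXiv:2607.23307, 2026.

\bibitem{DiaconisFreedman1987}
P.~Diaconis and D.~Freedman,
\emph{A dozen de Finetti-style results in search of a theory},
Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{23} (1987), 397--423.

\bibitem{EldanKlartag2008}
R.~Eldan and B.~Klartag,
\emph{Pointwise estimates for marginals of convex bodies},
J. Funct. Anal. \textbf{254} (2008), 2275--2293.

\bibitem{Fathi2021}
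M.~Fathi,
\emph{Higher-order Stein kernels for Gaussian approximation},
Studia Math. \textbf{256} (2021), 241--258.

\bibitem{GromovMilman1983}
M.~Gromov and V.~D.~Milman,
\emph{A topological application of the isoperimetric inequality},
Amer. J. Math. \textbf{105} (1983), 843--854.

\bibitem{Hu2026}
X.~Hu,
\emph{The optimal rate in the averaged random-marginal central limit theorem
for log-concave measures}, arXiv:2608.01081, 2026.

\bibitem{Klartag2007}
B.~Klartag,
\emph{A central limit theorem for convex sets},
Invent. Math. \textbf{168} (2007), 91--131.

\bibitem{Klartag2026}
B.~Klartag,
\emph{Revisiting the Bobkov--Chistyakov--G\"otze theorem on approximately
Gaussian marginals}, arXiv:2610.16740, 2026.

\bibitem{KlartagLehec2025}
B.~Klartag and J.~Lehec,
\emph{Affirmative resolution of Bourgain's slicing problem using Guan's bound},
Geom. Funct. Anal. \textbf{35} (2025), 1147--1168.

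\end{thebibliography}
\end{document}
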